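# The Need for Ground Stratification in Defining Logical Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground stratification was added to logics of definitions largely to accommodate logical relations, whose clauses are not strictly stratified. We ask whether the relations themselves need it, or only their usual clauses. Tait's reducibility predicate on untyped λ-terms under β-reduction does not need it. We show, by an argument that can be carried out in Heyting arithmetic, that this predicate is generated at all simple types by three syntax-directed Horn rules. It is therefore recursively enumerable, and decidable on strongly normalizing terms. In contrast, if the reduction relation is left uninterpreted, no finite strictly stratified definition in the logic $\mathrm{LD}^\mu$ provably defines reducibility at all types. In intuitionistic arithmetic with strictly stratified induction and co-induction, the same failure occurs for a concrete logical relation, the hereditarily recursive operations. That relation becomes definable if we allow excluded middle or positive, rather than strictly positive, definitions.

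## 1 Introduction

In the logics of definitions that begin with McDowell and Miller [12], a predicate is interpreted through clauses that may mention the predicate itself. Consistency is secured by stratification. Under *strict* stratification, the discipline of the logic $\mathcal G$ behind Abella [4], a predicate cannot occur to the left of an implication in its own clauses. Tiu's *ground* stratification [17] permits such occurrences at smaller arguments. Guermond and Nadathur [6] combined it with strictly stratified induction in the logic $\mathrm{LD}^\mu$. Their principal example is the reducibility predicate of Tait [15]:

$$
\begin{aligned}
\mathit{sn}\ T&\stackrel{\mu}{=}\forall u.\ \mathit{step}\ T\ u\supset \mathit{sn}\ u\\
\mathit{red}\ \iota\ T&\triangleq \mathit{sn}\ T\\
\mathit{red}\ (A\to B)\ T&\triangleq\forall u.\ \mathit{red}\ A\ u\supset \mathit{red}\ B\ (\mathit{app}\ T\ u)
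\end{aligned}\tag{1}
$$

We write $\iota$ and $\to$ for their type constructors *unit* and *arrow*.

The clauses for *red* are not strictly stratified. This does not show that the predicate has no strictly stratified definition. For instance, evenness can be defined with a negative occurrence, but also without one. This paper asks whether logical relations are like evenness in this respect.

When *step* is β-reduction, they are. Unfolding (1) at a type of order $n\ge1$ gives a $\Pi^0_{n+1}$ formula, yet we show that a single Horn definition captures the predicate at all types (Theorem 1).

In general they are not. We show that the levels used in stratification are a semantic invariant that strictly positive fixed points cannot raise. It follows that no strictly stratified definition of *red* works for an unspecified *step* (Theorem 2). It also follows that none defines the hereditarily recursive operations in intuitionistic arithmetic (Theorem 3).

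Section 2 fixes the logical setting. Section 3 gives the Horn definition of reducibility. Section 4 proves the undefinability results and examines their hypotheses. Section 5 discusses related work.

## 2 Strictly Stratified Definitions

### 2.1 Levels

We use $\mathrm{LD}^\mu$ as presented in [6], over a finite signature in which every type has a ground term. It is an intuitionistic logic with rules that unfold and analyze clauses, and with an induction rule for clauses marked $\mu$. An assignment of levels to ground atoms extends to ground formulas by

$$\mathrm{lvl}(F\supset G)=\max(\mathrm{lvl}(F)+1,\mathrm{lvl}(G)),$$

by taking suprema at $\wedge,\vee,\forall,\exists$, and by giving $\top$ and $\bot$ level 0. We abbreviate $F\supset\bot$ by $\neg F$ and mutual implication by $\equiv$.

A definition is *ground stratified* if, under some assignment, no ground instance of a clause has a body of higher level than its head. It is *strictly stratified* if the level of an atom can be taken to depend only on its predicate.

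### 2.2 Strict Systems

A *strict system* $\mathcal S$ over a first-order base language is a finite sequence of *blocks*, each marked $\mu$ or $\nu$. A block introduces finitely many predicates $\vec P$ with bodies $B_i(\vec P,\vec x)$. The bodies may use the base language and earlier blocks freely, but $\vec P$ may not occur to the left of an implication.

The axioms of a block are $\forall\vec x.\,P_i\vec x\equiv B_i(\vec P,\vec x)$ together with one of the following schemas, according to its mark:

$$
\begin{aligned}
(\mu)\quad&\textstyle\bigwedge_i\forall\vec x\,(B_i(\vec S,\vec x)\supset S_i\vec x)\ \supset\ \bigwedge_i\forall\vec x\,(P_i\vec x\supset S_i\vec x)\\
(\nu)\quad&\textstyle\bigwedge_i\forall\vec x\,(S_i\vec x\supset B_i(\vec S,\vec x))\ \supset\ \bigwedge_i\forall\vec x\,(S_i\vec x\supset P_i\vec x)
\end{aligned}
$$

Here $\vec S$ ranges over all formulas, with parameters. Base atoms have level 0. The predicates of a block share the least level that bounds the levels of its bodies. This is a natural number, so every formula has a finite level, which does not depend on the terms in it.

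A finite strictly stratified definition in $\mathrm{LD}^\mu$ yields a strict system. Merge the clauses for each predicate into one body using equality, and group predicates of equal level into $\mu$-blocks. The induction rule for a single predicate $P_i$ with invariant $S$ then follows from $(\mu)$ by taking $S_i=P_i\wedge S$ and $S_j=P_j$ for $j\ne i$.

HA is Heyting arithmetic with symbols for the primitive recursive functions. For a strict system over its language, $\mathrm{HA}(\mathcal S)$ adds the axioms of $\mathcal S$ and extends numerical induction to all formulas.

## 3 A Horn Definition of Reducibility

In this section, terms are untyped λ-terms over a set of inert constants that includes $\star$. With $\star$ alone, the closed terms are the object terms of [6]. With infinitely many constants, they can be read as the usual open terms.

Let SN be the set of terms whose β-reductions have bounded length. Reduction is finitely branching, so this agrees with the inductive reading of *sn*. The clauses (1) define the sets of closed terms

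$$R_\iota=\{t\mid t\in \mathrm{SN}\},\qquad R_{A\to B}=\{t\mid t\,u\in R_B\text{ for all }u\in R_A\}.$$

SN is closed under subterms and reduction. We also use its standard description [18] as the least set such that

- $\lambda x.t\in\mathrm{SN}$ if $t\in\mathrm{SN}$;
- $h\,t_1\cdots t_k\in\mathrm{SN}$ if $h$ is a variable or constant and all $t_i\in\mathrm{SN}$;
- $(\lambda x.t)\,u\,\vec v\in\mathrm{SN}$ if $t[u/x]\,\vec v\in\mathrm{SN}$ and $u\in\mathrm{SN}$.

### 3.1 The Rules

We let $A,B$ range over simple types built from $\iota$, and $\sigma,\tau$ over these and one extra type $\omega$. Informally, $\omega$ describes the terms that stay in SN when applied to any number of SN arguments. Every type is given a domain and a codomain:

| $\sigma$ | $\mathrm{dom}\,\sigma$ | $\mathrm{cod}\,\sigma$ |
|---|---|---|
| $A\to B$ | $A$ | $B$ |
| $\iota$ | $\omega$ | $\iota$ |
| $\omega$ | $\iota$ | $\omega$ |

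The last two rows come from filter models for strong normalization [3, 8]. Put $\arg_i\sigma=\mathrm{dom}(\mathrm{cod}^{i-1}\sigma)$.

Let $\le$ be the least relation such that $\omega\le\sigma$, $\sigma\le\iota$, and $A\to B\le A'\to B'$ whenever $A'\le A$ and $B\le B'$. It is decidable. Only $\omega$ lies below $\omega$, and only $\iota$ lies above $\iota$. Reflexivity and transitivity follow by induction on types. Moreover,

$$\tau\le\sigma\iff \mathrm{dom}\,\sigma\le\mathrm{dom}\,\tau\ \text{ and }\ \mathrm{cod}\,\tau\le\mathrm{cod}\,\sigma.\tag{2}$$

Indeed, both sides hold if $\tau=\omega$ or $\sigma=\iota$. Otherwise both fail if $\tau=\iota$ or $\sigma=\omega$. The remaining case is the rule for arrows.

A context $\Gamma$ is a finite map from variables to types, and we set $\Gamma(c)=\omega$ for constants $c$. The judgment $\Gamma\rhd t:\sigma$ is defined inductively by three rules:

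$$
\frac{\Gamma,x:\mathrm{dom}\,\sigma\rhd t:\mathrm{cod}\,\sigma}{\Gamma\rhd\lambda x.t:\sigma}\ \textsf{abs}
\qquad\qquad
\frac{\Gamma\rhd t[u/x]\,\vec v:\sigma\qquad\Gamma\rhd u:\iota}{\Gamma\rhd(\lambda x.t)\,u\,\vec v:\sigma}\ \textsf{exp}
$$

$$
\frac{\Gamma\rhd t_i:\arg_i\Gamma(h)\ \ (1\le i\le k)\qquad \mathrm{cod}^k\,\Gamma(h)\le\sigma}{\Gamma\rhd h\,t_1\cdots t_k:\sigma}\ \textsf{head}
$$

Over a first-order representation of syntax, these rules and their computable side conditions are Horn clauses. They thus form a strictly stratified definition of level 0. Renaming variables and extending the context preserve derivations and their heights, and we use this silently.

**Lemma 1.**

(a) If $\Gamma\rhd t:\sigma$ then $t\in\mathrm{SN}$.

(b) If $t\in\mathrm{SN}$ and $\Gamma$ assigns $\omega$ to its free variables, then $\Gamma\rhd t:\iota$.

(c) If $\Gamma\rhd t:\sigma$, $\Gamma'\le\Gamma$ pointwise, and $\sigma\le\sigma'$, then $\Gamma'\rhd t:\sigma'$.

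*Proof.* Erasing types turns the rules into the description of SN, which gives (a). Part (b) is an induction on that description, using $\mathrm{dom}\,\iota=\omega$ and $\arg_i\omega=\iota$.

Part (c) is an induction on the derivation. The case `abs` uses (2), and `exp` is immediate. For `head`, iterating (2) gives $\arg_i\Gamma(h)\le\arg_i\Gamma'(h)$ and $\mathrm{cod}^k\,\Gamma'(h)\le\mathrm{cod}^k\,\Gamma(h)\le\sigma'$. ∎

### 3.2 Closure under Application

**Definition 1 (stability).** A term $u$ is *stable at $\tau$ in $\Gamma$* if, for all $\Gamma'\supseteq\Gamma$, all $k\ge0$ and all $v_1,\dots,v_k$ with $\Gamma'\rhd v_i:\arg_i\tau$, we have $\Gamma'\rhd u\,v_1\cdots v_k:\mathrm{cod}^k\tau$.

Stability implies $\Gamma\rhd u:\tau$ and is preserved when $\Gamma$ is extended.

**Lemma 2 (Substitution lemma).** Let $u$ be stable at $\tau$ in $\Gamma$.

(a) If $\Gamma,x:\tau\rhd t:\sigma$ then $\Gamma\rhd t[u/x]:\sigma$.

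(b) If $\Gamma\rhd t:\sigma$ and $\mathrm{dom}\,\sigma=\tau$, then $\Gamma\rhd t\,u:\mathrm{cod}\,\sigma$.

*Proof.* (a) We use induction on the derivation, for all $\Gamma$. Substitution commutes with every rule except `head` with $h=x$. In that case the induction hypothesis gives $\Gamma\rhd t_i[u/x]:\arg_i\tau$. Stability then gives $t[u/x]$ the type $\mathrm{cod}^k\tau\le\sigma$, and Lemma 1(c) applies.

(b) We use induction on the derivation.

- For `abs`, $t=\lambda x.s$. We have $\Gamma\rhd s[u/x]:\mathrm{cod}\,\sigma$ by (a) and $\Gamma\rhd u:\iota$ by Lemma 1(c), so `exp` applies.
- For `exp`, apply the induction hypothesis to the first premise and use `exp` again.
- For `head`, (2) gives $\tau\le\arg_{k+1}\Gamma(h)$ and $\mathrm{cod}^{k+1}\Gamma(h)\le\mathrm{cod}\,\sigma$. By Lemma 1(c), $u$ can be added as a further argument. ∎

**Lemma 3 (Stability lemma).** If $\Gamma\rhd u:\tau$ then $u$ is stable at $\tau$ in $\Gamma$.

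*Proof.* Since $\iota$ and $\omega$ are each other's domains, an induction on types cannot start without a separate argument. We first prove the following claim.

> Suppose $\Gamma,x_1:\iota,\dots,x_m:\iota\rhd t:\sigma$. Let $\Gamma'\supseteq\Gamma$, let $\Gamma'\rhd u_j:\iota$ for each $j$, and let $\gamma=[\vec u/\vec x]$. Then (i) $\Gamma'\rhd t\gamma:\sigma$, and (ii) if $\sigma=\omega$, then $t\gamma$ is stable at $\omega$ in $\Gamma'$.

We use induction on the height of the derivation.

*Case* `abs`, with $t=\lambda y.s$ and $y$ fresh. For (i), add $y:\mathrm{dom}\,\sigma$ to $\Gamma$ and $\Gamma'$ and use the induction hypothesis. For (ii), $y$ has type $\iota$ and $s$ has type $\omega$. Let $\Gamma''\supseteq\Gamma'$ and $\Gamma''\rhd v_i:\iota$ for $1\le i\le k$. By (i) we may assume $k\ge1$. Apply the induction hypothesis with $y$ among the substituted variables. It shows that $(s\gamma)[v_1/y]$ is stable at $\omega$ in $\Gamma''$. Hence $\Gamma''\rhd(s\gamma)[v_1/y]\,v_2\cdots v_k:\omega$, and `exp` gives $\Gamma''\rhd(t\gamma)\,v_1\cdots v_k:\omega$.

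*Case* `exp`. Part (i) follows from the induction hypotheses. For (ii), stability of the substituted first premise lets us append the further arguments to it, after which we use `exp`.

*Case* `head`, with $h$ not among the $x_j$. Part (i) follows from the induction hypotheses. If $\sigma=\omega$ then $\mathrm{cod}^k\Gamma(h)=\omega$. So `head` accepts any further arguments of type $\iota$, which gives (ii).

*Case* `head`, with $h=x_j$. Every $t_i$ has type $\omega$, and $\iota\le\sigma$ forces $\sigma=\iota$. By (ii) for the premises, each $t_i\gamma$ is stable at $\omega$ in $\Gamma'$. Starting from $\Gamma'\rhd u_j:\iota$, we obtain (i) by $k$ uses of Lemma 2(b).

The claim with $m=0$ proves the lemma for $\tau=\omega$. Repeated use of Lemma 2(b) then proves it for $\tau=\iota$. We continue by induction on simple types. Suppose $u$ has type $A\to B$ and, in an extended context, $v_1$ has type $A$. Then $v_1$ is stable at $A$, so $u\,v_1$ has type $B$ by Lemma 2(b). It is therefore stable at $B$, which handles the remaining arguments. ∎

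### 3.3 Test Terms

For the converse we need arguments that expose every failure of the rules. We define closed terms $g^n_\sigma$, and sequences $\pi^n_\sigma$ of $n$ closed terms, by recursion on $n$:

$$g^0_\iota=\lambda x.x\,x,\qquad g^0_\sigma=\star\ \ (\sigma\ne\iota),\qquad\pi^0_\sigma\text{ is empty},$$

$$\pi^{n+1}_\sigma=g^n_{\mathrm{dom}\,\sigma},\ \pi^n_{\mathrm{cod}\,\sigma},\qquad g^{n+1}_\sigma=\lambda x.\,(\lambda y.\,g^n_{\mathrm{cod}\,\sigma})\,(x\,\pi^{n+1}_{\mathrm{dom}\,\sigma}).$$

Thus $g^{n+1}_\sigma$ runs a test on its argument and discards the result. Strong normalization also constrains discarded subterms, so

$$g^{n+1}_\sigma\,u\,\vec v\in\mathrm{SN}\ \Longrightarrow\ u\,\pi^{n+1}_{\mathrm{dom}\,\sigma}\in\mathrm{SN}\ \text{ and }\ g^n_{\mathrm{cod}\,\sigma}\,\vec v\in\mathrm{SN}.\tag{3}$$

**Lemma 4.** We have $\rhd\,g^n_\sigma:\sigma$. If $\rhd\,t:\sigma$, then $t\,\pi^n_\sigma\in\mathrm{SN}$. In particular, $t\,\pi^n_\iota\in\mathrm{SN}$ for every closed $t\in\mathrm{SN}$.

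*Proof.* The $i$th entry of $\pi^n_\sigma$ is $g^{n-i}_{\arg_i\sigma}$. We prove the first assertion by complete induction on $n$. For $n=0$, use Lemma 1(b) or `head`. For $n+1$, the rule `head` gives $x:\mathrm{dom}\,\sigma\rhd x\,\pi^{n+1}_{\mathrm{dom}\,\sigma}:\iota$, and we conclude by `exp` and `abs`. The second assertion follows by Lemmas 3 and 1(a), and the third by Lemma 1(b). ∎

Let $|\iota|=|\omega|=0$ and $|A\to B|=1+\max(|A|,|B|)$.

**Lemma 5 (Separation lemma).** If $n,m>\max(|\tau|,|\sigma|)$ and $g^n_\tau\,\pi^m_\sigma\in\mathrm{SN}$, then $\tau\le\sigma$.

*Proof.* The term $g^0_\iota\,g^j_\iota$ reduces in one step to $g^j_\iota\,g^j_\iota$. The term $g^{i+1}_\iota\,g^j_\iota$ reduces in one step to a term containing $g^j_\iota\,g^i_\iota$. So every term of the form $g^i_\iota\,g^j_\iota$ has a one-step reduct containing a term of that form, and none of them is in SN.

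We now use induction on $\max(|\tau|,|\sigma|)$. If this is 0, the only pair with $\tau\not\le\sigma$ is $(\iota,\omega)$. It is excluded because $g^n_\iota\,\pi^m_\omega$ contains $g^n_\iota\,g^{m-1}_\iota$. Otherwise, (3) shows that

$$g^{m-1}_{\mathrm{dom}\,\sigma}\,\pi^n_{\mathrm{dom}\,\tau}\qquad\text{and}\qquad g^{n-1}_{\mathrm{cod}\,\tau}\,\pi^{m-1}_{\mathrm{cod}\,\sigma}$$

are in SN. The induction hypothesis applies to both, and (2) gives $\tau\le\sigma$. ∎

**Lemma 6 (Testing lemma).** Let $t\in\mathrm{SN}$ have its free variables in $\Gamma$, and let $\sigma$ be a type. There is an $N$ with the following property. If $\gamma$ maps each $x$ in $\Gamma$ to some $g^{n_x}_{\Gamma(x)}$ with $n_x\ge N$, if $m\ge N$, and if $(t\gamma)\,\pi^m_\sigma\in\mathrm{SN}$, then $\Gamma\rhd t:\sigma$.

*Proof.* We use induction on the description of SN, for all $\Gamma$ and $\sigma$. The shape of $t$ determines the one rule that could derive $\Gamma\rhd t:\sigma$. The induction hypothesis supplies a bound for each $\rhd$-premise of that rule. Let $M$ be the largest of these bounds, or 0 if there is none.

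*Case* $t=\lambda x.s$. Take $N=M+1$. The term $(t\gamma)\,\pi^m_\sigma$ reduces to $(s\gamma')\,\pi^{m-1}_{\mathrm{cod}\,\sigma}$, where $\gamma'$ extends $\gamma$ by $x\mapsto g^{m-1}_{\mathrm{dom}\,\sigma}$. This yields the premise of `abs`.

*Case* $t=(\lambda x.s)\,u\,\vec v$. Take $N=M$. The reduct $((s[u/x]\,\vec v)\gamma)\,\pi^m_\sigma$ is in SN. So is the closed subterm $u\gamma$, and hence so is $(u\gamma)\,\pi^m_\iota$ by Lemma 4. This yields both premises of `exp`.

*Case* $t=c\,t_1\cdots t_k$ with $c$ a constant. Take $N=M$. As in the last case, each $(t_i\gamma)\,\pi^m_\iota$ is in SN, so $\Gamma\rhd t_i:\iota$. Since $\omega\le\sigma$, the rule `head` applies.

*Case* $t=x\,t_1\cdots t_k$. Let $\tau=\Gamma(x)$, and take $N=k+1+\max(M,|\tau|,|\sigma|)$. Write $n=n_x$. By $k$ uses of (3), the terms

$$(t_i\gamma)\,\pi^{n-i+1}_{\arg_i\tau}\quad(1\le i\le k)\qquad\text{and}\qquad g^{n-k}_{\mathrm{cod}^k\tau}\,\pi^m_\sigma$$

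are in SN. The induction hypothesis gives $\Gamma\rhd t_i:\arg_i\tau$, and Lemma 5 gives $\mathrm{cod}^k\tau\le\sigma$. So `head` applies. ∎

### 3.4 The Characterization

**Theorem 1.** For all closed terms $t$ and simple types $A,B$:

1. $\rhd\,t:\iota$ if and only if $t\in\mathrm{SN}$;
2. $\rhd\,t:A\to B$ if and only if $\rhd\,t\,u:B$ for every closed $u$ with $\rhd\,u:A$.

Consequently $R_A=\{t\mid\ \rhd\,t:A\}$. With syntax coded by numbers, statements 1 and 2, quantified over $A$, $B$ and $t$, are provable in HA.

*Proof.* Statement 1 is Lemma 1(a,b). The forward direction of 2 is Lemma 3. For the converse, the hypothesis and Lemma 4 give $\rhd\,t\,g^n_A:B$ for every $n$. By Lemma 4 again,

$$t\,\pi^{n+1}_{A\to B}=t\,g^n_A\,\pi^n_B\in\mathrm{SN}.$$

In particular $t\in\mathrm{SN}$, and Lemma 6 with the empty context gives $\rhd\,t:A\to B$. The description of $R_A$ follows by induction on $A$.

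The proofs of 1 and 2 never mention the sets $R_A$. SN and $\rhd$ are $\Sigma^0_1$, and stability is a single arithmetical predicate. Every case distinction is decidable. Every induction is on a number or a finite object, or, for the description of SN, on a reduction bound and then on term size. The proofs therefore go through in HA. ∎

**Corollary 1.** The relation $t\in R_A$ is recursively enumerable in $(A,t)$. There is an algorithm that decides it whenever $t\in\mathrm{SN}$. Furthermore, $R_A\subseteq R_B$ if and only if $A\le B$.

*Proof.* The first claim is immediate. Backward application of the rules is deterministic and follows the description of SN, so it terminates on SN. If $A\le B$ then $R_A\subseteq R_B$ by Lemma 1(c). If $R_A\subseteq R_B$ then $g^n_A\,\pi^n_B\in\mathrm{SN}$ for all $n$ by Lemma 4, so $A\le B$ by Lemma 5. ∎

For example, the rules accept $\lambda x.x\,x$ at $(\iota\to\iota)\to\iota$. They reject $\lambda x.x\,(\lambda y.y)$ at $\iota\to\iota$, because that would require $\iota\le\omega$. Indeed, this term diverges on the normal argument $\lambda f.f\,g^0_\iota\,g^0_\iota$.

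## 4 Logical Relations with No Strict Definition

The proof of Theorem 1 uses particular features of β-reduction. We now show that there is no general method of this kind. We build Kripke models in which a sentence of level $j$ depends only on the bottom $j+1$ layers of a tree.

### 4.1 Local Sentences

Fix $k\ge0$. Let $T$ be the tree of sequences of natural numbers of length at most $k+1$. The *rank* of $s\in T$ is $k+1$ minus its length, so the root $\epsilon$ has rank $k+1$. If $s$ has positive rank, its *children* are the sequences $sn$ for $n\in\mathbb N$.

A *condition* is a finite subset of $T$ that does not contain both a sequence and one of its children. We use $p,q,r$ for conditions, and write $p|j$ for the members of $p$ of rank at most $j$. For $s$ of positive rank,

$$s\in p\iff\text{no condition }q\supseteq p\text{ contains a child of }s.\tag{4}$$

The forward direction is immediate. If $s\notin p$, choose $n$ so that no member of $p$ extends $sn$. Then $p\cup\{sn\}$ is a condition. This partial order and the argument of Lemma 7 are adapted from A. W. Miller's forcing for Borel hierarchies [13].

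A *tree model* is a Kripke model whose nodes include the conditions, ordered by inclusion. All conditions have the same domains and interpret function symbols alike. Either there are no other nodes, or there is one further maximal node $N_s$, called a *leaf*, for each $s$ of rank 0, with

$$p\le N_s\iff s\notin p.$$

Leaves may have larger domains, and forcing at a leaf is classical truth. Note that $p$ and $p|j$ lie below the same leaves.

**Definition 2 (locality).** A sentence $F$, with parameters from the common domains, is *$j$-local* if $p\Vdash F$ implies $p|j\Vdash F$ for every condition $p$.

By persistence, a $j$-local sentence is $j'$-local for every $j'\ge j$.

**Lemma 7 (Locality lemma).** In a tree model, if every atomic sentence $\alpha$ is $\mathrm{lvl}(\alpha)$-local, then every sentence $F$ is $\mathrm{lvl}(F)$-local.

*Proof.* We use induction on $F$. The cases $\top,\bot,\wedge,\vee,\exists$ are immediate. A condition forces $\forall x.G$ exactly when it forces every instance from the common domain and every leaf above it satisfies $\forall x.G$. This settles $\forall$.

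Suppose $G$ is $(j-1)$-local, $H$ is $j$-local, and $p\Vdash G\supset H$. The implication holds at every leaf above $p|j$, since these lie above $p$. It remains to consider a condition $q\supseteq p|j$ with $q\Vdash G$. Put

$$r=p\cup q|(j-1).$$

Every member of $r$ of rank at most $j$ lies in $q$. A parent and child in $r$ cannot both lie in $p$. So one of them would have rank at most $j-1$, and both would lie in $q$, which is impossible. Hence $r$ is a condition, and $r|j\subseteq q$.

By locality of $G$ we have $q|(j-1)\Vdash G$, so $r\Vdash G$. Since $r\supseteq p$, we get $r\Vdash H$. Then $r|j\Vdash H$, and so $q\Vdash H$. ∎

**Lemma 8 (Interpretation lemma).** Let $\mathcal S$ be a strict system. Take a tree model for its base language in which atomic sentences are 0-local. Suppose each leaf, if there are any, is expanded to a classical model of the axioms of $\mathcal S$. Then the predicates of $\mathcal S$ can be interpreted at the conditions so that these axioms are forced and every sentence $F$ is $\mathrm{lvl}(F)$-local.

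*Proof.* We treat the blocks in order, suppressing the indices within a block. Consider a block $P$ of level $\ell$ with body $B$. Call a persistent interpretation of $P$ an *assignment* if it agrees with the given one at the leaves.

Assignments form a complete lattice, in which nonempty unions and intersections are computed node by node. The least assignment is empty at every condition. The greatest holds of $a$ at $p$ exactly when $P\,a$ holds at all leaves above $p$. Both are 0-local.

Let $\Phi(X)$ hold of $a$ at a node when that node forces $B(X,a)$. This is an assignment, because the leaves satisfy the fixed-point axiom. The map $\Phi$ is monotone. It preserves $\ell$-locality by Lemma 7, since $\mathrm{lvl}(B)\le\ell$. Nonempty unions and intersections also preserve $\ell$-locality. By transfinite iteration, the least and greatest fixed points of $\Phi$ are $\ell$-local. Interpret $P$ by the one that matches its mark.

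Once all blocks are interpreted, Lemma 7 gives the claim about locality. The schemas $(\mu)$ and $(\nu)$ hold at the leaves by assumption. Suppose a condition $p$ forces the antecedent of an instance with invariant $S$.

*Case* $(\mu)$. Let $X$ hold of $a$ at a node $w$ when $w\Vdash P\,a$ and every node above both $w$ and $p$ forces $S\,a$. This is persistent. It agrees with $P$ at the leaves, using $(\mu)$ at those above $p$. So $X$ is an assignment, $X\subseteq P$, and $X\subseteq S$ at all nodes above $p$.

Suppose $w\Vdash B(X,a)$. Then $w\Vdash P\,a$. Every node above $w$ and $p$ forces $B(S,a)$ by positivity, and hence forces $S\,a$. Thus $\Phi(X)\subseteq X$. It follows that $P\subseteq X$, so $p$ forces the consequent.

*Case* $(\nu)$. Let $X$ hold of $a$ at $w$ when either $w\Vdash P\,a$, or $w\ge p$ and $w\Vdash S\,a$. This is an assignment, using $(\nu)$ at the leaves above $p$. We have $P\subseteq X$, and $S\subseteq X$ at all nodes above $p$. Positivity and the antecedent give $X\subseteq\Phi(X)$. Hence $X\subseteq P$, so $p$ forces the consequent. ∎

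### 4.2 Reducibility for an Unspecified Reduction Relation

In $\mathrm{LD}^\mu$, the fixed-point clause $\mathit{step}\ T\ U\triangleq\mathit{step}\ T\ U$ leaves *step* uninterpreted. We then count *step* as a base predicate, of level 0. Let $A_0=\iota$ and $A_{j+1}=A_j\to\iota$.

**Theorem 2.** Let $\mathcal D$ be a finite strictly stratified definition that does not mention *red*. Suppose its only clause for *step* is the one above and its only clause for *sn* is the one in (1). For every $k$ there is a ground term $c$ such that $\mathrm{LD}^\mu$, with $\mathcal D$ and the clauses for *red*, does not derive

$$\mathit{red}\ A_k\ c\equiv F$$

for any ground formula $F$ of level at most $k$ that does not contain *red*. In particular, no formula $F(a,t)$ without *red* is provably equivalent to $\mathit{red}\ a\ t$ at each simple type.

*Proof.* Use a tree model without leaves whose domains are the sets of ground terms. Choose distinct ground object terms $c_s$ for $s\in T$, none of them headed by *app*. Let $p\Vdash\mathit{step}\ t\ u$ exactly when $t=u$ and one of the following holds:

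- $t=\mathit{app}\ c_s\ c_{sn}$ for some $s$ and some child $sn$;
- $t=c_s$, where $s$ has rank 1 and $p$ contains a child of $s$.

This relation is persistent and 0-local. Interpret the other predicates of $\mathcal D$ by Lemma 8. Interpret *red* by recursion on its first argument, making it false where no clause applies.

Call a sequent valid if, under each grounding substitution $\theta$, every condition that forces its assumptions forces its conclusion. Every rule of $\mathrm{LD}^\mu$ preserves validity. This is standard for the logical and structural rules. The unfolding and induction rules follow from the fixed-point equivalences and $(\mu)$. For case analysis on an atom $\alpha$, a condition forcing $\alpha\theta$ forces the body of a matching ground clause instance, and the rule has a premise for that instance and that $\theta$.

The model validates $\mathit{sn}\ t\equiv\neg\,\mathit{step}\ t\ t$. The forward direction is induction on *sn*. The reverse holds because $t$ can step only to itself. We claim that

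$$p\Vdash\mathit{red}\ A_j\ c_s\iff s\in p\qquad\text{for }s\text{ of rank }j+1.$$

For $j=0$ this is (4). For $s$ of rank $j+2$, the sentence $\mathit{sn}\,(\mathit{app}\ c_s\ u)$ is forced nowhere if $u$ is some $c_{sn}$, and everywhere otherwise. So $p\Vdash\mathit{red}\ A_{j+1}\ c_s$ exactly when no $q\supseteq p$ forces any $\mathit{red}\ A_j\ c_{sn}$. By the induction hypothesis and (4), this means $s\in p$.

Thus $\mathit{red}\ A_k\ c_\epsilon$ is forced at $\{\epsilon\}$ but not at $\{\epsilon\}|k=\emptyset$. It is not $k$-local, whereas $F$ is, so we may take $c=c_\epsilon$. For the last assertion, let $k$ be the level of $F(a,t)$. ∎

The least ground stratification of (1) gives $\mathit{red}\ A_k\ t$ level $k+1$. Theorem 2 shows that no strictly stratified reformulation can lower that level.

### 4.3 A Concrete Logical Relation

Write $e\cdot x\simeq y$ for the $\Sigma^0_1$ formula saying that program $e$ returns $y$ on input $x$. Reading $\iota$ as the type of numbers, the *hereditarily recursive operations* are given by

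$$
\begin{aligned}
\mathit{hro}\ \iota\ E&\triangleq\top\\
\mathit{hro}\ (A\to B)\ E&\triangleq\forall x.\ \mathit{hro}\ A\ x\supset\exists y.\,(E\cdot x\simeq y\wedge\mathit{hro}\ B\ y)
\end{aligned}\tag{5}
$$

These clauses are ground stratified by the order of the type. Unfolding them at a fixed type $A$ gives an arithmetical formula $\mathrm{HRO}_A(e)$.

There is now no uninterpreted predicate to vary. Instead we place nonstandard models of arithmetic at the leaves, in the manner of Smoryński [14].

**Theorem 3.** Let $\mathcal S$ be a strict system over HA, and let $\Theta$ be a recursively enumerable set of true $\Pi^0_2$ sentences. For every $k$ there is a number $e$ such that $\mathrm{HA}(\mathcal S)+\Theta$ does not prove $\mathrm{HRO}_{A_{k+2}}(e)\equiv F$ for any sentence $F$ of level at most $k$.

*Proof.* Let $U$ be $\mathrm{HA}(\mathcal S)+\Theta$ with classical logic. It is recursively enumerable. It is consistent, since it holds in $\mathbb N$ with the actual least and greatest fixed points.

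*The model.* We use Kripke's construction of a flexible program [10]. By the recursion theorem, let $d$ be a program that searches for a $U$-proof of a sentence $\neg(d\cdot0\simeq n)$ and returns $n$ for the first one it finds. If $d\cdot 0$ returned $n$, then $U$ would prove both $d\cdot0\simeq n$ and its negation. So $d\cdot0$ diverges, and $U+(d\cdot0\simeq n)$ is consistent for every $n$.

Identify sequences with their codes. Form a tree model with $\mathbb N$ at each condition and a model of $U+(d\cdot0\simeq s)$ at the leaf $N_s$. Equations between standard numbers are 0-local. Interpret $\mathcal S$ by Lemma 8.

The quantifier-free axioms of HA and the sentences in $\Theta$ are forced, since they hold in $\mathbb N$ and at the leaves. Numerical induction holds at the leaves. If a condition forces its hypotheses, it forces every standard instance of the conclusion by external induction, and every leaf above it satisfies the conclusion. So the model forces $\mathrm{HA}(\mathcal S)+\Theta$.

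*The programs.* By recursion on rank, choose programs $e_s$ as follows.

- If $s$ has rank 0, then $e_s\cdot x$ diverges when $d\cdot0$ returns $s$ within $x$ steps, and returns 0 otherwise.
- If $s$ has positive rank, then $e_s\cdot x$ runs $d\cdot0$ when $x=e_{sn}$ for some $n\le x$, and returns 0 otherwise.

By the s-m-n theorem and padding, we can make $s\mapsto e_s$ primitive recursive on each rank, with $e_{sn}\ge n$, and with these descriptions provable in HA. We claim that

$$p\Vdash\mathrm{HRO}_{A_{j+1}}(e_s)\iff s\in p\qquad\text{for }s\text{ of rank }j.$$

For $j=0$, the sentence says that $e_s$ is total. This holds in $\mathbb N$ and at every leaf except $N_s$, where it fails. So $p$ forces it exactly when $p\not\le N_s$, that is, when $s\in p$.

For $j>0$, the sentence says that $e_s\cdot x$ converges whenever $\mathrm{HRO}_{A_j}(x)$. This holds at every leaf, because $d\cdot0$ converges there and so $e_s$ is total. At a condition, convergence of $e_s\cdot x$ is forced exactly when it holds in $\mathbb N$, which is when $x$ is none of the $e_{sn}$. So $p$ forces the sentence exactly when no condition $q\supseteq p$ forces any $\mathrm{HRO}_{A_j}(e_{sn})$. By the induction hypothesis and (4), this means $s\in p$.

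Therefore $\mathrm{HRO}_{A_{k+2}}(e_\epsilon)$ is forced at $\{\epsilon\}$ but not at $\emptyset$. It is not $k$-local, whereas $F$ is. ∎

The index $k+2$ is optimal, since $\mathrm{HRO}_{A_{k+1}}$ has level $k$ once the trivial antecedent $\top$ is deleted.

**Corollary 2.** Let $\mathcal S$ and $\Theta$ be as in Theorem 3.

(a) There is no formula $H(a,e)$ such that $\mathrm{HA}(\mathcal S)+\Theta$ proves $\forall e.\,H(A,e)\equiv\mathrm{HRO}_A(e)$ for each simple type $A$. In particular, no formula provably satisfies the clauses (5), read as equivalences.

(b) There is no formula $\mathit{Tr}(x)$ such that $\mathrm{HA}(\mathcal S)+\Theta$ proves $\mathit{Tr}(\ulcorner F\urcorner)\equiv F$ for each arithmetical sentence $F$.

*Proof.* Apply Theorem 3 with $k$ the level of the proposed formula. ∎

### 4.4 The Role of the Hypotheses

Both intuitionistic logic and strict positivity are needed for Corollary 2(a). Two familiar devices show this.

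**Proposition 1.** Some formula provably satisfies (5) in each of the following:

(a) $\mathrm{HA}(\mathcal S)$ with excluded middle, for a suitable strict system $\mathcal S$;

(b) HA extended by one inductive definition whose predicate occurs only positively, with numerical induction for all formulas.

*Proof.* (a) Define the relation together with its complement. Let $P(\iota,e)$ be true and $Q(\iota,e)$ false, and put

$$
\begin{aligned}
P(A\to B,e)&\equiv\forall x.\ Q(A,x)\vee\exists y.(e\cdot x\simeq y\wedge P(B,y)),\\
Q(A\to B,e)&\equiv\exists x.\ P(A,x)\wedge\forall y.(e\cdot x\simeq y\supset Q(B,y)).
\end{aligned}
$$

This is a single block. Classically, induction on types gives $Q\equiv\neg P$, so $P$ satisfies (5).

(b) For $C=C_1\to\dots\to C_n\to\iota$, let $\Psi(X)(C,e)$ say the following: for every $j\le n$ and every sequence $x_1,\dots,x_j$, if $X(C_i,x_i)$ for all $i\le j$, then $e\cdot x_1\cdots x_j$ converges. Here $X$ occurs only negatively, so $\Psi\circ\Psi$ is positive.

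Let $P$ be defined by $\Psi\circ\Psi$, and put $Q=\Psi(P)$, so that $P\equiv\Psi(Q)$. The value of $\Psi(X)$ at a type depends only on the values of $X$ at smaller types. Induction on types therefore gives $P\equiv Q$, that is, $P\equiv\Psi(P)$. Separating the first argument $x_1$ and using the determinism of application turns this into (5). ∎

## 5 Conclusion

Reducibility for β-reduction has a Horn definition at all simple types. Reducibility for an unspecified reduction relation has no strictly stratified definition in $\mathrm{LD}^\mu$, and the hereditarily recursive operations have none in intuitionistic arithmetic. Guermond and Nadathur [6] suggest admitting all positive occurrences in inductive clauses. Corollary 2 and Proposition 1 show that, over arithmetic, this change increases what can be defined.

Work since [6] has added generic quantification [5] and a new induction rule for ground stratified inductive definitions [7]. Baelde and Nadathur [2] obtain recursive predicates through rewriting. These papers justify more permissive forms of definition. We know of no earlier result on whether the resulting logical relations can be defined without them.

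The closest work to Section 3 concerns intersection types. The pair $\iota,\omega$ and its equations come from the model of Honsell and Lenisa [8] and the study of persistent normalization by Dezani-Ciancaglini, Honsell and Motohama [3]. Tatsuta and Dezani-Ciancaglini [16] characterized the persistently strongly normalizing terms. They also analyzed application to a fixed number of SN arguments, which corresponds to the types $\iota\to\dots\to\iota$. Theorem 1 covers types of every order, by means of the test terms $g^n_\sigma$. The induction on arrow types in Lemma 3 follows the pattern of arithmetical normalization proofs such as that of Joachimski and Matthes [9].

On arithmetical formulas, the level is Leivant's measure of implicational complexity [11], whose hierarchy he studied in HA. Theorem 3 separates arithmetical sentences from all sentences of lower level, even those that use inductive and co-inductive predicates. Arai [1] showed that strictly positive fixed points without their induction principles are conservative over HA, which limits what such theories can prove about truth. Corollary 2 applies with those principles present, and does not rest on a bound on proof-theoretic strength.

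Two limits of our results should be noted. The provability claim in Theorem 1 is for coded syntax, and we have not carried it out in higher-order abstract syntax. Theorem 3 concerns finitary arithmetic and, unlike Theorem 2, makes no claim about derivations that use infinitely branching case analysis.
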